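# A sharp multiplier inequality for empirical processes with φ-mixing, non-identical sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the empirical process of a dependent, non-identically distributed sample of size $m$ with that of an independent sample having the same marginals. The sample is $\phi$-mixing with $\sum_k\phi(2^k)^{1/2}<\infty$, so every polynomial mixing rate is allowed. For every countable class of sets, the uniform deviation is dominated, in all increasing convex moments, by a constant multiple of the independent process with Laplace multipliers. When the marginals are identical, a simple Markov chain attains the bound on the expectation for every class, up to a constant. For functions with values in $\{0,\dots,N\}$ the constant becomes a factor of order $\log(2\min\{m,N\})$, and for real functions one of order $\log(2m)$. Both orders are optimal for this form of domination. An auxiliary Bernstein inequality also gives confidence-based learning rates, with the iid exponents, for least-square regularized regression under standard regularity and drift conditions.

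*MSC:* 60E15; 68T05; 62G08

*Keywords:* Empirical process; Uniform mixing condition; Non-identical distributions; Multiplier inequality; Learning rates

## 1. Introduction and main results

This paper is about the uniform deviation of empirical means when the sample is neither independent nor identically distributed.

Let $z_1,\dots,z_m$ be random variables in a measurable space $Z$, with laws $\rho^{(1)},\dots,\rho^{(m)}$. Let $\mathscr F$ be a countable class of real functions on $Z$, each integrable under every $\rho^{(i)}$. Write $\rho^{(i)}f=\int f\,d\rho^{(i)}$ and define

$$D=\sup_{f\in\mathscr F}\Big|\sum_{i=1}^m\big(f(z_i)-\rho^{(i)}f\big)\Big|.\tag{1.1}$$

Sample errors in learning theory are usually controlled by quantities of this form. The norm of a centered sum in a separable Banach space is a special case. For independent sampling, symmetrization shows that $\mathbb ED$ is within a factor 2 of a Rademacher average, whatever the class. Our aim is to find what replaces this principle under dependence.

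The sampling model comes from Pan and Xiao (2009), who combined mixing conditions with the drifting marginals of Smale and Zhou (2009). Their bounds for kernel regression hold in expectation and deteriorate with the mixing rate. In their Remark 2 they asked for exponential inequalities in this setting and for the resulting confidence bounds. We work with the second of their two mixing conditions.

**Definition 1.** Let $\mathfrak R_k=\sigma(z_1,\dots,z_k)$, with $\mathfrak R_0$ trivial. The *$\phi$-mixing coefficients* are

$$\phi(j)=\sup\big\{|P(B|A)-P(B)|:\ k\ge1,\ A\in\mathfrak R_k,\ P(A)>0,\ B\in\sigma(z_i:i\ge k+j)\big\}.$$

The sample is *polynomially $\phi$-mixing* if, for some $a,b>0$,

$$\phi(j)\le aj^{-b},\qquad\forall j\ge1.\tag{1.2}$$

Pan and Xiao condition the past on the future. Reversing the sample converts one convention into the other and affects none of our results. Our upper bounds use only two consequences of (1.2).

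**Definition 2.** Let $\tau\in\mathbb N$ and $V\ge1$. The sample satisfies the *$(\tau,V)$-condition* if $\phi(\tau)\le1/32$ and, for all square integrable $g_1,\dots,g_m$,

$$\operatorname{Var}\Big(\sum_{i=1}^mg_i(z_i)\Big)\le V\sum_{i=1}^m\operatorname{Var}\big(g_i(z_i)\big).\tag{1.3}$$

By Lemma 1 below, this holds with $\tau$ and $V$ independent of $m$ under Ibragimov's condition $\sum_k\phi(2^k)^{1/2}<\infty$. In particular it holds under (1.2) for every $b>0$, with $\tau$ and $V$ depending only on $a$ and $b$.

The usual method for a general class is blocking (Yu, 1994; Kuznetsov and Mohri, 2017). Under polynomial mixing it loses a power of $m$ in the sample size. Better bounds are known when the class has additional structure. Doukhan et al. (1995) use bracketing and summable mixing coefficients. Deb and Mukherjee (2024) extend bracketing bounds to nonsummable coefficients, and Ziemann et al. (2024) treat weakly sub-Gaussian classes. Those papers allow weaker forms of mixing than ours.

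For $\phi$-mixing samples, Samson (2000) proved concentration of $D$ about its mean when $\sum_j\phi(j)^{1/2}<\infty$. This requires $b>2$ in (1.2) and does not estimate the mean. Comparisons with independent sums for general classes are available for Markov chains through regeneration (Levental, 1988), but a $\phi$-mixing sequence need not regenerate.

Our comparison process is the following. Let $z_1^*,\dots,z_m^*$ be independent, with $z_i^*$ of law $\rho^{(i)}$. Independently of these, let $W_1,\dots,W_m$ be iid with the Laplace density $e^{-|w|}/2$. Put

$$D^*=\sup_{f\in\mathscr F}\Big|\sum_{i=1}^mW_i\big(f(z_i^*)-\rho^{(i)}f\big)\Big|.\tag{1.4}$$

The next three theorems are our main results. They are proved in Section 4.

**Theorem 1.** *Assume the $(\tau,V)$-condition. Put $\Lambda=\log(2\min\{m,N\})$ if all functions in $\mathscr F$ take values in $\{0,1,\dots,N\}$, where $N\ge1$. Put $\Lambda=\log(2m)$ for a general class. Then, for every nondecreasing convex $\psi:[0,\infty)\to[0,\infty)$,*

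$$\mathbb E\,\psi(D)\le\mathbb E\,\psi(C\Lambda D^*),\tag{1.5}$$

*where $C$ depends only on $\tau$ and $V$.*

Thus the variance bound (1.3) for a single sum extends to all classes and all increasing convex moments. No entropy condition and no relation between the marginals are needed. Taking $\psi(x)=x^u$ gives

$$P\big(D>eC\Lambda\,(\mathbb E(D^*)^u)^{1/u}\big)\le e^{-u},\qquad\forall u\ge1.\tag{1.6}$$

For classes of sets, such as the loss classes of binary classification, $\Lambda$ is a constant. The bound is then sharp for each class separately.

**Theorem 2.** *Let $a,b>0$. There are $c,C>0$, depending only on $a$ and $b$, such that for every $m$, every probability measure $\rho$ on $Z$ and every countable class $\mathscr F$ of indicator functions,*

$$c\,\mathbb ED^*\le\sup\mathbb ED\le C\,\mathbb ED^*.\tag{1.7}$$

*The supremum is over all samples that satisfy (1.2) and have all marginals equal to $\rho$. The lower bound holds for the stationary Markov chain that repeats each of a sequence of independent observations a geometric number of times.*

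So for classes of sets, polynomial $\phi$-mixing of any order does no more harm than occasional repetition. Rademacher or Gaussian multipliers would not suffice. For the singletons of a set of $m^3$ equally likely points, $\mathbb ED^*$ has order $\log m$, while those multipliers give the orders $1$ and $\sqrt{\log m}$.

For functions with many values the factor $\Lambda$ is necessary.

**Theorem 3.** *Let $a,b>0$ and $m,N\ge1$. Suppose that $\mathbb E\psi(D)\le\mathbb E\psi(\Gamma D^*)$ for all samples of size $m$ satisfying (1.2), all finite classes with values in $\{0,\dots,N\}$, and all $\psi$ as in Theorem 1. Then*

$$\Gamma\ge c\log(2\min\{m,N\}).$$

*If $m\ge e^{C N}$, the single function $\psi(x)=x$ already forces this bound. Here $c,C>0$ depend only on $a$ and $b$.*

**Remark 1.** Taking $N=m$ shows that $\log(2m)$ is the right factor in (1.5) for real functions. For the expectation alone, Theorem 3 gives only the lower bound $\log\log m$ in terms of $m$. We do not determine the exact order in that case.

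**Remark 2.** Let $\xi_i$ be integrable maps into a separable Banach space, with $\mathbb E\xi_i(z_i)=0$. Apply Theorem 1 to the variables $(i,z_i)$ and use the contraction principle. Under the $(\tau,V)$-condition this gives

$$\mathbb E\Big\|\sum_i\xi_i(z_i)\Big\|\le C\log^2(2m)\,\mathbb E\Big\|\sum_i\xi_i(z_i^*)\Big\|.$$

Operator norms and uniform norms are included.

As a first application, the Vapnik–Chervonenkis inequality keeps its iid form.

**Corollary 1.** *Assume the $(\tau,V)$-condition, and let $\mathscr F$ be a countable class of indicator functions of VC dimension $d\ge1$. For $0<\delta<1$, with confidence $1-\delta$,*$$D\le C\sqrt{m(d+\log(1/\delta))},$$

*where $C$ depends only on $\tau$ and $V$.*

We now return to the algorithm studied by Pan and Xiao. Let $(X,d)$ be a compact metric space, $Z=X\times[-M,M]$ and $z_i=(x_i,y_i)$. Suppose that $\mathbb E(y_i|x_i)=f_\rho(x_i)$ for all $i$. For a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathscr H_K$, define

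$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.$$

Let $\rho_X^{(i)}$ be the law of $x_i$, and let $K_x=K(x,\cdot)$. We assume that for some probability measure $\rho_X$, some $0<s\le1$ and some $0<\alpha<1$,

$$\|K_x-K_{x'}\|_K\le C_0\,d(x,x')^s,\qquad\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le C_0\,\alpha^i.\tag{1.8}$$

Here $C^s(X)$ is the Hölder space. The first bound follows from the kernel condition of Pan and Xiao, and the second is their drift condition. With $L=\int K_x\otimes K_x\,d\rho_X(x)$ acting on $\mathscr H_K$, the regularity and capacity conditions are

$$f_\rho=L^{r-1/2}g\ \text{ for some }g\in\mathscr H_K,\qquad\operatorname{Tr}\big(L(L+\lambda I)^{-1}\big)\le C_0\lambda^{-\beta},\quad\forall\lambda>0.\tag{1.9}$$

The capacity condition always holds with $\beta=1$.

**Theorem 4.** *Assume the $(\tau,V)$-condition, (1.8), and (1.9) with $\frac12<r\le\frac32$ and $0<\beta\le1$. Take $\lambda=m^{-1/(2r+\beta)}$. Let $0<\delta<1$ satisfy $\log(4/\delta)\le m^{(2r-1)/(2r+\beta)}$. Then, with confidence $1-\delta$,*

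$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le\widetilde C\sqrt{\log(4/\delta)}\;m^{-\frac{r-1/2}{2r+\beta}}$$

*and, if $r\le1$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{L^2_{\rho_X}}\le\widetilde C\sqrt{\log(4/\delta)}\;m^{-\frac r{2r+\beta}}.$$

*The constant $\widetilde C$ is independent of $m$ and $\delta$.*

These are the minimax exponents of iid sampling (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018), and they hold for every $b>0$ in (1.2). This answers the $\phi$-mixing part of the question of Pan and Xiao, in the stated range of $\delta$. Its proof needs only the Bernstein inequality of Section 2. Under weaker dependence conditions, Blanchard and Zadorozhnyi (2019) obtain confidence bounds with a reduced effective sample size, and Sun and Lin (2022) obtain bounds in expectation for sufficiently fast mixing.

**Remark 3.** For $b<1$, Pan and Xiao state the $\mathscr H_K$ exponent $b(r-\frac12)/(2r+1)$. Theorem 4 removes the factor $b$. For $b>1$ their exponent exceeds the iid exponent with $\beta=1$. Their evaluation of the term $I_1$ in their Proposition 3 replaces $y_i$ by $f_\rho(x_i)$, so that computation applies to noise-free outputs.

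The proof of Theorem 1 splits a class into a part controlled by chaining and a part in which no cancellation occurs. The splitting is the decomposition theorem of Bednorz and Martynek (2022) and Talagrand (2021). The main new step is the treatment of the second part, in Section 3.

Unless stated otherwise, $C$ denotes a constant depending only on $\tau$ and $V$, and $\varepsilon_i$ are independent random signs. For symmetrization and contraction inequalities we refer to Ledoux and Talagrand (1991, Lemma 6.3, Theorems 4.4 and 4.12).

## 2. Bounding a single sum

### 2.1. Variance

The following fact goes back to Ibragimov (1975); see also Utev (1991). We include the short proof for non-identical distributions.

**Lemma 1.** *Suppose that $\phi\le\bar\phi$, where $\bar\phi$ is nonincreasing and $\sum_k\bar\phi(2^k)^{1/2}<\infty$. Then the $(\tau,V)$-condition holds with $\tau$ and $V$ depending only on $\bar\phi$.*

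**Proof.** Only (1.3) needs an argument. Center the variables $g_i(z_i)$. For an interval $I$, let $S_I$ be their sum over $I$ and $\sigma_I^2$ the sum of their variances. Let $v_k\ge1$ be the least constant with $\|S_I\|_2\le v_k\sigma_I$ whenever $|I|\le(3/2)^k$. The Cauchy–Schwarz inequality gives $v_k\le(3/2)^{k/2}$.

Let $k$ exceed a suitable absolute constant, let $(3/2)^{k-1}<n=|I|\le(3/2)^k$, and put $l=2^{\lfloor k/8\rfloor}$. The middle third of $I$ contains at least $n/(4l)$ disjoint intervals of length $l$. One of them, $J$, has $\sigma_J^2\le4l\sigma_I^2/n$, and hence $\|S_J\|_2\le2l\sigma_I/\sqrt n$.

The two components $I',I''$ of $I\setminus J$ have length at most $2n/3$. By the covariance inequality for $\phi$-mixing (Billingsley, 1968),

$$|\mathbb ES_{I'}S_{I''}|\le2\bar\phi(l)^{1/2}\|S_{I'}\|_2\|S_{I''}\|_2.$$

It follows that

$$v_k\le\big(1+\bar\phi(2^{\lfloor k/8\rfloor})^{1/2}+3(0.9)^k\big)v_{k-1}.$$

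The product of these factors converges. □

### 2.2. A Bernstein inequality

We combine (1.3) with a stopping time argument of the kind used by Peligrad (1985).

**Proposition 1.** *Assume (1.3) and $\phi(\tau)\le1/16$. Let $\xi_i=\xi_i(z_i)$ be centered variables in a separable Hilbert space, with $\|\xi_i\|\le B$ and $\sum_i\mathbb E\|\xi_i\|^2\le\sigma^2$. Then*

$$P\Big(\Big\|\sum_{i=1}^m\xi_i\Big\|>C(\sigma\sqrt u+Bu)\Big)\le2e^{-u},\qquad\forall u>0.\tag{2.1}$$

**Proof.** We may assume $u\ge\log2$. Splitting the indices into residue classes modulo $\tau$, and replacing $u$ by $u+\log\tau$, reduces the problem to $\tau=1$.

First let $I=\{k_0+1,\dots,k_1\}$, and suppose that $\|\xi_i\|\le1$ on $I$ and that every tail sum $T_k=\sum_{i=k+1}^{k_1}\xi_i$, $k_0\le k\le k_1$, has $\mathbb E\|T_k\|^2\le1$. Chebyshev's inequality and $\phi(1)\le1/16$ give

$$P(\|T_k\|>4\mid\mathfrak R_k)\le1/8.$$

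Starting from $k$, consider the first $j>k$ with $\|T_k-T_j\|>8$. If it exists, then $\|T_j\|\le4$ with conditional probability at least $7/8$, and in that case $\|T_k\|>4$. So such a $j$ exists with probability at most $1/7$, given $\mathfrak R_k$. At this first time, $\|T_k-T_j\|\le9$.

Restarting at each such time gives $P(\|T_{k_0}\|\ge9n\mid\mathfrak R_{k_0})\le7^{-n}$. Therefore

$$\mathbb E\big(e^{\|T_{k_0}\|/9}\mid\mathfrak R_{k_0}\big)\le\sum_{n\ge0}e^{n+1}7^{-n}\le5.\tag{2.2}$$

In general, put $n=\lceil u\rceil\le2u$. Cut $\{1,\dots,m\}$ into at most $n$ consecutive intervals, on each of which $\sum\mathbb E\|\xi_i\|^2\le\sigma^2/n+B^2$. Let $R^2=V(\sigma^2/n+B^2)$. Expansion in an orthonormal basis extends (1.3) to Hilbert spaces, so (2.2) applies to $\xi_i/R$ on every interval. Successive conditioning yields

$$\mathbb E\exp\Big(\frac1{9R}\Big\|\sum_i\xi_i\Big\|\Big)\le5^n.$$

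Thus the norm exceeds $27nR$ with probability at most $5^ne^{-3n}\le e^{-u}$. Since $nR\le\sqrt V(\sigma\sqrt n+Bn)$, (2.1) follows. □

## 3. Estimating the number of sample points in a set

In this section $Z$ is finite and $\phi(1)\le1/16$. Neither (1.3) nor any decay of $\phi$ is used. Put $p_i(x)=P(z_i=x)$ and

$$\Omega=\{(i,x):1\le i\le m,\ p_i(x)>0\}.$$

**Proposition 2.** *For every nonempty family $\mathscr A$ of subsets of $\Omega$,*

$$\mathbb E\max_{A\in\mathscr A}\sum_{i=1}^m\mathbf 1_A(i,z_i)\le e^6\,\mathbb E\max_{A\in\mathscr A}\sum_{i=1}^m|W_i|\,\mathbf 1_A(i,z_i^*).\tag{3.1}$$

The difficulty is that the maximizing set depends on the whole sample. It may select exactly the observations that are most dependent. We extract a subsample from the selected observations and show that every discarded observation is paid for by entropy of the subsample. Exponential multipliers then recover this entropy.

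### 3.1. Selecting a subsample

Let $0\le k\le m$ and $w>0$. Let $G\ge0$ be $\mathfrak R_k$-measurable with $\mathbb EG\le w$. Starting from $G_k=G$, define recursively, for $k<i\le m$,

$$B_i=\big\{x:\ \mathbb E\big(G_{i-1}\mathbf 1\{z_i=x\}\big)>64\,w\,p_i(x)\big\},\qquad G_i=G_{i-1}\exp\big(\mathbf 1\{z_i\in B_i\}\big).\tag{3.2}$$

The sets $B_i$ are deterministic.

**Lemma 2.** *We have $\mathbb EG_i\le2w$ for all $k\le i\le m$.*

**Proof.** We use induction on $i$, the case $i=k$ being clear. If $\mathbb EG_{i-1}\le2w$, then $\mathbb EG_i\le2ew$. On the other hand, (3.2) gives

$$\mathbb EG_i-\mathbb EG_k=(e-1)\sum_{j=k+1}^i\mathbb E\big(G_{j-1}\mathbf 1\{z_j\in B_j\}\big)\ge64(e-1)w\sum_{j=k+1}^ip_j(B_j).$$

Hence $\sum_{j=k+1}^ip_j(B_j)\le1/16$.

Call $j\in(k,i]$ a visit if $z_j\in B_j$, and let $H$ be the number of visits. For every $l\ge k$, the probability of a visit after time $l$, given $\mathfrak R_l$, is at most $1/16+\phi(1)\le1/8$. Conditioning at the successive visits gives $P(H\ge n\mid\mathfrak R_k)\le8^{-n}$. Consequently

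$$\mathbb E(e^H\mid\mathfrak R_k)\le\sum_{n\ge0}(e/8)^n\le2.$$

Since $G_i=Ge^H$, we obtain $\mathbb EG_i\le2w$. □

A *pattern* is a subset $\pi$ of $\Omega$ with at most one point for each time $i$. Write $p(\pi)=\prod_{(i,x)\in\pi}p_i(x)$.

**Lemma 3.** *Let $R\subset\{(i,z_i):1\le i\le m\}$ be any subset determined by the sample. There is a random pattern $\Pi\subset R$ such that, for every pattern $\pi$,*

$$\mathbb E\big(e^{|R|}\mathbf 1\{\Pi=\pi\}\big)\le e^{6|\pi|}\,p(\pi).\tag{3.3}$$

**Proof.** We first define a deterministic family of *admissible* patterns. Each admissible $\pi$, with last time $k$, carries an $\mathfrak R_k$-measurable variable $G^\pi\ge0$ satisfying

$$\mathbb EG^\pi\le w_\pi:=64^{|\pi|}p(\pi).\tag{3.4}$$

The empty pattern is admissible, with $k=0$ and $G^\emptyset=1$.

Given an admissible $\pi$, apply (3.2) to $G^\pi$ and $w_\pi$, obtaining sets $B_i^\pi$ and variables $G_i^\pi$. For each $(i,x)\in\Omega$ with $i>k$ and $x\notin B_i^\pi$, declare $\pi'=\pi\cup\{(i,x)\}$ admissible and set

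$$G^{\pi'}=G_{i-1}^\pi\,\mathbf 1\{z_i=x\}.$$

The condition $x\notin B_i^\pi$ is precisely (3.4) for $\pi'$. A nonempty pattern has a unique predecessor, so the definition is unambiguous.

Now scan the points of $R$ in order of time, starting with $\pi=\emptyset$. If the next point $(i,z_i)$ has $z_i\notin B_i^\pi$, add it to $\pi$. Otherwise discard it. Let $\Pi$ be the final pattern, which is admissible.

On the event $\{\Pi=\pi\}$, all the indicators $\mathbf 1\{z_i=x\}$ in the construction of $G_m^\pi$ equal 1. Each discarded point contributes a factor $e$, and every other factor is at least 1. Thus $G_m^\pi\ge e^{|R|-|\pi|}$ on this event. By Lemma 2,

$$\mathbb E\big(e^{|R|}\mathbf 1\{\Pi=\pi\}\big)\le2(64e)^{|\pi|}p(\pi).$$

Since $128e\le e^6$, this proves (3.3) for $\pi\ne\emptyset$. All the sets $B_i^\emptyset$ are empty, so $\Pi=\emptyset$ only when $R=\emptyset$. Hence (3.3) also holds for the empty pattern. □

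### 3.2. From entropy to multipliers

The next lemma is a relative of the bounds on partition functions and entropy by Gumbel perturbations (Hazan and Jaakkola, 2012; Maji et al., 2014).

**Lemma 4.** *Let $\Pi$ be a random pattern with law $Q$. Then*

$$6\,\mathbb E|\Pi|+\mathbb E\log\frac{p(\Pi)}{Q(\Pi)}\le e^6\,\mathbb E\max_{\pi:Q(\pi)>0}\sum_{i=1}^m|W_i|\,\mathbf 1_\pi(i,z_i^*).\tag{3.5}$$

**Proof.** Let $q_i(x)$ be the conditional probability that $(i,x)\in\Pi$, given the part of $\Pi$ before time $i$. Put $\bar q_i=\sum_xq_i(x)$. We have $-(1-\bar q_i)\log(1-\bar q_i)\le\bar q_i$. By the chain rule for entropy, the left side of (3.5) is therefore at most

$$\mathbb E\sum_{(i,x)\in\Omega}q_i(x)\Big(7+\log\frac{p_i(x)}{q_i(x)}\Big).\tag{3.6}$$

Write $|W_i|=\log(1/U_i)$ with $U_i$ uniform on $(0,1)$. We generate a pattern of law $Q$ one time at a time, using $(z_i^*,U_i)$ at time $i$. Given the earlier choices, choose $(i,x)$ on the event

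$$\{z_i^*=x,\ p_i(x)U_i\le q_i(x)\}.$$

These events are disjoint as $x$ varies, and have conditional probabilities $\min\{p_i(x),q_i(x)\}$. Outside their union, extra randomization completes the choice so that it has the required conditional law.

With $p=p_i(x)$ and $q=q_i(x)$, the conditional expectation of $|W_i|$ times the indicator of the displayed event is

$$p\int_0^{\min\{1,q/p\}}\log\frac1u\,du=\begin{cases}q\big(1+\log(p/q)\big),&q\le p,\\ p,&q>p.\end{cases}\tag{3.7}$$

If $q\le p$, the summand in (3.6) is at most 7 times (3.7). If $q>p$, it equals $q\log(e^7p/q)\le e^6p$, because $\log y\le y/e$. So (3.6) is at most $e^6\,\mathbb E\sum_i|W_i|\mathbf 1_\Pi(i,z_i^*)$ for the pattern just generated. This implies (3.5). □

**Proof of Proposition 2.** Choose a maximizing set on the left side of (3.1) by a fixed rule, and let $R$ consist of the points $(i,z_i)$ in it. Take $\Pi$ from Lemma 3, and let $Q$ be its law. Jensen's inequality applied to (3.3) gives

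$$\mathbb E\big(|R|\mid\Pi=\pi\big)\le6|\pi|+\log\frac{p(\pi)}{Q(\pi)}.$$

Average over $\pi$ and apply Lemma 4. Every $\pi$ with $Q(\pi)>0$ is contained in a member of $\mathscr A$, so (3.1) follows. □

## 4. Deriving the comparison inequality

### 4.1. Upper bounds

We use two published results. Here $\gamma_1$ and $\gamma_2$ are Talagrand's chaining functionals, of which nothing else is needed, and $C_1$ is an absolute constant. The first result is the decomposition theorem for empirical processes (Bednorz and Martynek, 2022; Talagrand, 2021, Theorem 6.8.3).

**Lemma 5.** *Let $Y_1,\dots,Y_m$ be iid with law $\nu$. Let $T\subset L^2(\nu)$ be a finite class of centered functions, and put $E=\mathbb E\max_{t\in T}|\sum_kt(Y_k)|$. Then $T\subset T_1+T_2$, where $0\in T_1$ and*

$$\sqrt m\,\gamma_2(T_1,L^2(\nu))+\gamma_1(T_1,L^\infty(\nu))+\mathbb E\sup_{t\in T_2}\sum_{k=1}^m|t(Y_k)|\le C_1E.$$

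The second is the chaining bound for two distances (Talagrand, 2021, Theorem 4.5.13).

**Lemma 6.** *Suppose that a separable process $(X_g)_{g\in T}$ satisfies*

$$P\big(|X_g-X_{g'}|>d_2(g,g')\sqrt u+d_1(g,g')u\big)\le2e^{-u},\qquad\forall u>0,\ g,g'\in T.$$

*Then $\mathbb E\sup_{g,g'}|X_g-X_{g'}|\le C_1(\gamma_2(T,d_2)+\gamma_1(T,d_1))$.*

Keep the notation of Section 3. For $g:\Omega\to\mathbb R$, put

$$S(g)=\sum_i\big(g(i,z_i)-\mathbb Eg(i,z_i)\big),\qquad S^*(g)=\sum_iW_i\,g(i,z_i^*).$$

Write $\|g\|_q^q=\sum_i\mathbb E|g(i,z_i)|^q$ and $\|g\|_\infty=\max_\Omega|g|$.

**Proposition 3.** *Assume that $Z$ is finite, $\phi(1)\le1/16$ and (1.3) holds. Let $T$ be a finite class of functions on $\Omega$ with $\mathbb Et(i,z_i)=0$ for all $i$ and all $t\in T$. Let $N\ge1$, and suppose that one of the following holds:*

*(a) every $t\in T$ takes integer values in $[-N,N]$;*

*(b) every $t\in T$ vanishes outside a set of at most $N$ times, which may depend on $t$.*

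*Then*

$$\mathbb E\max_{t\in T}|S(t)|\le C\log(2N)\,\mathcal L,\qquad\text{where }\mathcal L=\mathbb E\max_{t\in T}|S^*(t)|.$$

**Proof.** We may assume $\mathcal L>0$.

*Step 1. Decomposition.* Let $Y_1,Y_2,\dots$ be iid on $\Omega$ with law $\nu(i,x)=p_i(x)/m$. Put $E_n=\mathbb E\max_t|\sum_{k\le n}t(Y_k)|$, which is nondecreasing in $n$. A Poisson variable with mean $m$ is at least $m$ with probability at least $1/2$. So $E_m$ is at most twice the corresponding expectation for a sample of Poisson size.

Such a sample consists of $n_i$ independent draws from $p_i$ at each time $i$, where the $n_i$ are iid Poisson with mean 1. Replace these draws by $n_i$ copies of one of them, chosen uniformly. Jensen's inequality and symmetrization give

$$E_m\le2\,\mathbb E\max_t\Big|\sum_in_i\,t(i,z_i^*)\Big|\le4\,\mathbb E\max_t\Big|\sum_i\varepsilon_in_i\,t(i,z_i^*)\Big|.$$

Since $P(n_i\ge k)\le1/k!\le e^{-(k-1)/2}$, we can arrange that $n_i\le1+2|W_i|$. The contraction principle, Jensen's inequality and $\mathbb E|W_i|=1$ yield $E_m\le12\mathcal L$.

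By Lemma 5 there is a class $T_1\ni0$, with a member $g_t$ for each $t\in T$, such that

$$\gamma_2(T_1,\|\cdot\|_2)+\gamma_1(T_1,\|\cdot\|_\infty)+\max_t\|t-g_t\|_1\le C\mathcal L.\tag{4.1}$$

In case (b), put $t_1=g_t$. In case (a), let $t_1$ be $g_t$ truncated to $[-N,N]$. Put $t_2=t-t_1$. In both cases $|t_2|\le|t-g_t|$, so

$$\max_t\|t_2\|_1\le C\mathcal L.\tag{4.2}$$

In case (a) we also have $|t_2|\le2N$.

*Step 2. Chaining.* By Proposition 1,

$$P\big(|S(g)|>C(\|g\|_2\sqrt u+\|g\|_\infty u)\big)\le2e^{-u}.$$

The same holds for $S^*(g)$, because $\mathbb Ee^{vS^*(g)}\le\exp(2v^2\|g\|_2^2)$ when $|v|\,\|g\|_\infty\le1/2$. Hence Lemma 6 and (4.1) show that, for every 2-Lipschitz $\vartheta:\mathbb R\to\mathbb R$ with $\vartheta(0)=0$,

$$\mathbb E\sup_{g\in T_1}|S(\vartheta\circ g)|+\mathbb E\sup_{g\in T_1}|S^*(\vartheta\circ g)|\le C\mathcal L.\tag{4.3}$$

In particular, $\mathbb E\max_t|S^*(t_2)|\le\mathcal L+\mathbb E\max_t|S^*(t_1)|\le C\mathcal L$. Symmetrization, contraction and (4.2) now give

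$$\mathcal L_+:=\mathbb E\max_t\sum_i|W_i\,t_2(i,z_i^*)|\le\max_t\|t_2\|_1+4\,\mathbb E\max_t|S^*(t_2)|\le C\mathcal L.\tag{4.4}$$

*Step 3. Level sets.* For $y>0$, apply Proposition 2 to the sets $\{|t_2|>y\}$. This gives

$$\mathbb E\max_t\sum_i\mathbf 1\{|t_2(i,z_i)|>y\}\le e^6\mathcal L_+/y.$$

For $0<y_0<y_1$ and $v\ge0$,

$$v\,\mathbf 1\{y_0<v\le y_1\}\le y_0\mathbf 1\{v>y_0\}+\int_{y_0}^{y_1}\mathbf 1\{v>y\}\,dy.$$

Therefore

$$\mathbb E\max_t\sum_i\big(|t_2|\,\mathbf 1\{y_0<|t_2|\le y_1\}\big)(i,z_i)\le e^6\Big(1+\log\frac{y_1}{y_0}\Big)\mathcal L_+.\tag{4.5}$$

Put $h=1$ in case (a) and $h=\mathcal L/N$ in case (b). We claim that

$$\mathbb E\max_t\sum_i\big(|t_2|\,\mathbf 1\{|t_2|>h/4\}\big)(i,z_i)\le C\log(2N)\,\mathcal L.\tag{4.6}$$

In case (a), this is (4.5) with $y_0=h/4$ and $y_1=2N$.

In case (b), take $y_0=h/4$ and $y_1=\max\{2\mathcal L_+,\mathcal L\}$, so that $y_1/y_0\le CN$. It remains to treat the values above $y_1$. Let $F_i=\max_t|t_2(i,z_i^*)|$. Jensen's inequality gives $\mathbb E\max_iF_i\le\mathcal L_+$, so $P(\max_iF_i\le y_1)\ge1/2$. Considering the first index with $F_i>y_1$ and using independence, we get

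$$\frac12\sum_i\mathbb E\big(F_i\mathbf 1\{F_i>y_1\}\big)\le\mathbb E\max_iF_i\le\mathcal L_+.$$

The sum on the left depends only on the marginals. So the values above $y_1$ contribute at most $2\mathcal L_+$ to (4.6), and the claim follows.

*Step 4. Small values.* We move the small values of $t_2$ into the chaining part. Let $\chi$ be the triangular wave of period $h$ with $\chi(v)=v$ for $|v|\le h/4$. It is odd, 1-Lipschitz and bounded by $h/4$. Write

$$t=\big(t_1-\chi(t_1)\big)+\big(t_2-\chi(t_2)\big)+\big(\chi(t_1)+\chi(t_2)\big).\tag{4.7}$$

By (4.3), the first term contributes at most $C\mathcal L$ to $\mathbb E\max_t|S(t)|$.

The second term is bounded in absolute value by $2|t_2|\mathbf 1\{|t_2|>h/4\}$. By (4.6) and (4.2), it contributes at most $C\log(2N)\mathcal L$.

The third term vanishes wherever $t\in h\mathbb Z$. In case (a) it is identically zero. In case (b) it is bounded by $h/2$ and vanishes outside $N$ times, so it contributes at most $Nh=\mathcal L$. □

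**Proof of Theorem 1.** By monotone convergence we may assume that $\mathscr F$ is finite. Let $D_1,D_2,\dots$ be independent copies of $D$, and $D_1^*,D_2^*,\dots$ independent copies of $D^*$. We first show that

$$\mathbb E\max_{k\le n}D_k\le C\Lambda\,\mathbb E\max_{k\le n}D_k^*,\qquad\forall n\ge1.\tag{4.8}$$

Both sides are continuous under $L^1$ approximation of the functions. We may therefore assume that the functions take finitely many values, and hence that $Z$ is finite. Next split the indices into residue classes modulo $\tau$. Deleting indices does not increase the right side of (4.8), by Jensen's inequality. At the cost of a factor $\tau$, we may thus assume $\phi(1)\le1/32$.

Let $(z_i')$ be an independent copy of the sample. The sequence of pairs $(z_i,z_i')$ has $\phi(1)\le1/16$. It satisfies (1.3) with the same $V$, as one sees by conditioning on $(z_i')$ and applying (1.3) to both terms of the variance decomposition.

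Concatenate $n$ independent copies of the sequence of pairs. Both properties are preserved. For $f\in\mathscr F$ and $k\le n$, let $t$ equal $f(x)-f(x')$ on the $k$th copy and zero on the others. These functions are centered at every time. They satisfy condition (b) of Proposition 3 with $m$ in place of $N$. They satisfy condition (a) if $\mathscr F$ takes values in $\{0,\dots,N\}$. Jensen's inequality and the triangle inequality give

$$\mathbb E\max_{k\le n}D_k\le\mathbb E\max_t|S(t)|,\qquad\mathbb E\max_t|S^*(t)|\le2\,\mathbb E\max_{k\le n}D_k^*.$$

The constant in Proposition 3 does not depend on the length of the sample, so (4.8) follows.

For a nonnegative variable $Y$, let $Y^\downarrow$ be its nonincreasing quantile function and put $H_Y(u)=u^{-1}\int_0^uY^\downarrow$. For independent copies,

$$\mathbb E\max_{k\le n}Y_k=\int_0^1n(1-v)^{n-1}Y^\downarrow(v)\,dv.$$

The probability density in this integral is at most $n$, and at least $n/e$ on $(0,1/n)$. So the integral lies between $H_Y(1/n)/e$ and $H_Y(1/n)$.

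Given $0<u\le1$, take $n=\lceil1/u\rceil$, so that $u/2\le1/n\le u$. By (4.8),

$$H_D(u)\le H_D(1/n)\le eC\Lambda H_{D^*}(1/n)\le2eC\Lambda H_{D^*}(u).$$

The Hardy–Littlewood–Pólya majorization theorem turns this into (1.5). □

### 4.2. Lower bounds

Put $\theta=\min\{1/2,a,2^{-b}\}$. Then $\theta^j\le aj^{-b}$ for all $j\ge1$.

**Proof of Theorem 2.** The upper bound follows from Theorem 1 and Lemma 1. For the lower bound we may assume that $\mathscr F$ is finite.

Let $\zeta_1,\zeta_2,\dots$ be iid with law $\rho$. Independently, let $l_k=\lceil|W_k|/\log(1/\theta)\rceil$, so that $P(l_k>j)=\theta^j$. Repeat $\zeta_1$ exactly $l_1$ times, then $\zeta_2$ exactly $l_2$ times, and so on. The first $m$ terms form a stationary Markov chain with $\phi(j)\le\theta^j$.

Put $n=\lceil m/4\rceil$, and define a seminorm on $\mathbb R^n$ by

$$\Phi(w)=\mathbb E\max_f\Big|\sum_{k\le n}\varepsilon_kw_k\big(f(\zeta_k)-\rho f\big)\Big|.$$

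It is invariant under permutations and nondecreasing in each $|w_k|$. Since $m\le4n$,

$$\mathbb ED^*\le4\log(1/\theta)\,\mathbb E\Phi(l).$$

Let $\tilde l_k$ be the number of indices $i\le m$ in the $k$th run. Conditionally on the run lengths, Jensen's inequality and symmetrization give $\mathbb E\Phi(\tilde l)\le2\,\mathbb ED$. Moreover, with $e_1=(1,0,\dots,0)$,

$$\Phi(l)\le\Phi(\tilde l)+\Phi(e_1)\Big(\sum_{k\le n}l_k-m\Big)_+,\qquad\Phi(e_1)\le\Phi(\tilde l).$$

The sum $\sum_{k\le n}l_k$ has mean at most $m/2+2$ and variance at most $2n\le2m$. Since $(y-m/2)_+\le y^2/(2m)$, the positive part above has expectation at most 3. Hence $\mathbb E\Phi(l)\le4\,\mathbb E\Phi(\tilde l)$, and

$$\mathbb ED^*\le32\log(1/\theta)\,\mathbb ED.\qquad\square$$

**Proof of Theorem 3.** Put $\ell=\min\{m,N\}$. We construct a sample of size $\ell$, which can be extended by constants.

Let $U$ be uniform on $\{1,\dots,H\}$. Let $J$ be independent of $U$, with $P(J\ge i)=\theta^i$ for $i\ge0$. Put $z_i=(i,U)$ if $i\le J$, and $z_i=(i,0)$ otherwise. Both given $\mathfrak R_k$ and unconditionally, the second coordinates vanish from time $k+j$ on with probability at least $1-\theta^j$. Thus $\phi(j)\le\theta^j$.

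For $1\le u\le H$, define

$$f_u(i,v)=a_i\mathbf 1\{v=u\},\qquad a_i=\Big\lfloor\frac{\ell}{\ell+1-i}\Big\rfloor.$$

These functions take values in $\{0,\dots,N\}$, and

$$\Sigma:=\sum_{i=1}^\ell a_i\ge\frac\ell2\log(\ell+1).$$

Let $H\to\infty$. The centering terms tend to zero, and so does the probability that two of the $z_i^*$ have the same nonzero second coordinate. So $D$ and $D^*$ converge in distribution, together with their means, to

$$D_\infty=\sum_{i\le\min\{J,\ell\}}a_i,\qquad D_\infty^*=\max_{i\le\ell}a_i|W_i|\eta_i,$$

where the $\eta_i$ are independent Bernoulli variables with means $\theta^i$.

We have $P(D_\infty=\Sigma)=\theta^\ell$. With $A=\log(2/\theta)$,

$$\mathbb E(D_\infty^*-A\ell)_+\le\sum_{i=1}^\ell\theta^ia_ie^{-A\ell/a_i}\le\ell\sum_{i=1}^\ell\theta^i(\theta/2)^{\ell+1-i}\le\ell\theta^\ell.\tag{4.9}$$

Taking $\psi(x)=(x-\Gamma A\ell)_+$ in the assumed inequality gives $\theta^\ell(\Sigma-\Gamma A\ell)\le\Gamma\ell\theta^\ell$. Therefore

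$$\Gamma\ge\frac{\log(\ell+1)}{2(A+1)},$$

which is the first assertion.

For the second, let $\ell=N$ and $n=\lceil\theta^{-N}\rceil$, and suppose that $m\ge nN$. Concatenate $n$ independent copies of the example, with distinct time labels, and take the union of their classes. Again $\phi(j)\le\theta^j$. In the limit $H\to\infty$ we have $\mathbb ED\ge(1-e^{-1})\Sigma$, while (4.9) gives

$$\mathbb ED^*\le AN+nN\theta^N\le(A+2)N.$$

This yields the same lower bound with $\psi(x)=x$. □

## 5. Deriving learning rates

**Proof of Corollary 1.** Put $u=1+\log(1/\delta)$. Since $D\le m$, we may assume $u\le m$.

For any fixed points $\zeta_1,\dots,\zeta_m$, condition on the $|W_i|$ and apply Dudley's entropy bound for VC classes (Ledoux and Talagrand, 1991, Chapter 14). This gives

$$\mathbb E\sup_f\Big|\sum_iW_if(\zeta_i)\Big|\le C\sqrt d\;\mathbb E\Big(\sum_iW_i^2\Big)^{1/2}\le C\sqrt{dm}.$$

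By Jensen's inequality the same bound holds with $\rho^{(i)}f$ in place of $f(\zeta_i)$. Hence $\mathbb E(D^*|z^*)\le C\sqrt{dm}$.

Given $z^*$, the variable $D^*$ is a function of $W$ that is $\sqrt m$-Lipschitz for the $\ell^2$ norm and 1-Lipschitz for the $\ell^1$ norm. By concentration for the product exponential measure (Talagrand, 1991), its conditional $L^u$ distance from its conditional mean is at most $C(\sqrt{mu}+u)$. So $(\mathbb E(D^*)^u)^{1/u}\le C\sqrt{m(d+u)}$, and (1.6) completes the proof. □

**Proof of Theorem 4.** We follow the integral operator method of Caponnetto and De Vito (2007). In this proof, $C$ may depend on everything except $m$ and $\delta$. Put

$$\mu=\frac1m\sum_i\rho_X^{(i)},\qquad L_\mu=\int K_x\otimes K_x\,d\mu,\qquad\widehat L=\frac1m\sum_iK_{x_i}\otimes K_{x_i}.$$

Let $A=L+\lambda I$, $\widehat A=\widehat L+\lambda I$ and $f_\lambda=A^{-1}Lf_\rho$.

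*Approximation error.* The spectral theorem and (1.9) give $\|f_\lambda\|_K\le\|f_\rho\|_K$ and

$$\|f_\lambda-f_\rho\|_K\le\lambda^{r-1/2}\|g\|_K,\qquad\|f_\lambda-f_\rho\|_{L^2_{\rho_X}}\le\lambda^r\|g\|_K\ \text{ if }r\le1.\tag{5.1}$$

*Drift error.* For a bounded operator $T$ on $\mathscr H_K$, (1.8) shows that $x\mapsto\langle TK_x,K_x\rangle_K$ has $C^s$ norm at most $C\|T\|$. It also shows that $\|\mu-\rho_X\|_{(C^s(X))^*}\le C/m$. Hence $|\operatorname{Tr}(T(L_\mu-L))|\le C\|T\|/m$. Take first a rank one projection and then $T=A^{-1}$. Since $m\lambda\ge1$, we obtain

$$\|L_\mu-L\|\le\frac Cm,\qquad\int\|A^{-1/2}K_x\|_K^2\,d\mu\le C\lambda^{-\beta}.\tag{5.2}$$

*Sample error.* The function $h=f_{\mathbf z,\lambda}-f_\lambda$ satisfies $\widehat Ah=\Delta$, where

$$\Delta=\frac1m\sum_i\big(y_i-f_\lambda(x_i)\big)K_{x_i}-L(f_\rho-f_\lambda),\qquad\mathbb E\Delta=(L_\mu-L)(f_\rho-f_\lambda).$$

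Consider the vectors $(y_i-f_\lambda(x_i))A^{-1/2}K_{x_i}$ and the Hilbert–Schmidt operators $A^{-1/2}(K_{x_i}\otimes K_{x_i})$. In each family the norms are at most $C\lambda^{-1/2}$. By (5.2), the second moments sum to at most $Cm\lambda^{-\beta}$.

Center both families and apply Proposition 1 with $u=\log(4/\delta)$. Using (5.2) for the means, we find that with confidence $1-\delta$ both

$$\Xi_1=\|A^{-1/2}\Delta\|_K\qquad\text{and}\qquad\Xi_2=\|A^{-1/2}(L-\widehat L)\|$$

are at most

$$C\Big(\sqrt{\frac{u\lambda^{-\beta}}m}+\frac u{m\sqrt\lambda}\Big)\le C\lambda^r\sqrt u.\tag{5.3}$$

Here we used $m=\lambda^{-2r-\beta}$ and $u\le\lambda^{1-2r}$. In particular, $\Xi_2^2/\lambda\le C$.

Put $v=\|A^{1/2}h\|_K$ and $\hat v=\|\widehat A^{1/2}h\|_K$. Then $\hat v^2=\langle h,\Delta\rangle_K\le v\,\Xi_1$. Since $\|h\|_K\le\hat v/\sqrt\lambda$,

$$v^2=\hat v^2+\langle h,(L-\widehat L)h\rangle_K\le\hat v^2+\frac{\Xi_2\,v\hat v}{\sqrt\lambda}\le\frac{v^2}2+\Big(1+\frac{\Xi_2^2}{2\lambda}\Big)\hat v^2.$$

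It follows that $v\le(2+\Xi_2^2/\lambda)\Xi_1\le C\lambda^r\sqrt u$. Finally,

$$v^2=\|h\|_{L^2_{\rho_X}}^2+\lambda\|h\|_K^2.$$

Together with (5.1), this gives both learning rates. □
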